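# Sustainable Blockchain Storage When an Impatient User Can Collude With All but One Miner

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu et al. showed that a storage fee and a waiting tax can cover a blockchain's storage costs at the social optimum, provided that user types are known and nobody signs a side contract. For a single finite block, Chung and Shi showed that no nontrivial truthful mechanism resists a contract between the miner and one user. We determine when such contracts can be resisted in a queue.

In our model, users with private types generate Poisson traffic before seeing the queue. A block may record any number of transactions but executes at most $k$. Future block winners are unpredictable, storage costs are proportional to mining power, and agents are risk neutral and can be charged after execution. For known demand, impatience bounded away from zero, and any $\alpha<1$, we construct a truthful mechanism that attains the social optimum and, in expectation, pays every miner his storage cost without a deficit. No coalition of one user and far-sighted miners with total power at most $\alpha$ can gain against it.

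Both boundaries are tight when impatience is atomless. No time-invariant, bid-based mechanism with integrable costs and positive traffic resists such coalitions if they contain all miners, or if they contain some miner and users can be arbitrarily patient.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $R,\ \gamma$ | A user's on-chain utility and waiting cost per round |
| $C$ | All miners' total cost of storing one transaction |
| $k,\ \lambda$ | Execution capacity and mean arrivals per round |
| $\alpha$ | Bound on a coalition's mining power |
| $a_t,\ m_t$ | Honest arrivals in round $t$, and registrations in block $t$ |
| $w_t$ | Highest bid left in the queue after block $t$ (0 if none) |
| $\varepsilon,\ \psi_t,\ H$ | Registration reward, surcharge, and audit horizon |

## I. Introduction

One miner collects the fee of a transaction, but every miner has to store it. Liu, Fang, Cheung, Cai, and Huang [1] identified this externality as the reason why fees fall short of storage costs. Their Fee and Waiting Tax (FWT) mechanism sets a fee floor equal to the total storage cost and taxes users for the delay they cause.

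A permissionless system has trouble enforcing this remedy. The tax depends on types that the protocol cannot see. A miner can refund the fee to a user who sends him a transaction privately. He can also hide that user's rivals, or create transactions of his own. For a single block, side contracts are known to be fatal: truthfulness and resistance to one miner–user contract force zero miner revenue, and with finite blocks they force a trivial mechanism [2].

This leaves two questions:

- (i) *Can a blockchain cover its storage costs at the social optimum when types are private and miners sign side contracts?*
- (ii) *How much mining power can take part in such a contract?*

Our starting point is a feature of the queue in [1]: a transaction that is left out does not disappear. It reaches the ledger later, and its late appearance is statistical evidence of censorship. We use this evidence in an Audited FWT (AFWT) mechanism. Our results, all for the model of Section III, are as follows.

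- *An optimal mechanism against one user and all but one miner.* Suppose that impatience is at least $\gamma_{\min}>0$ and demand is known. For every $\alpha<1$, AFWT attains the social optimum in a truthful equilibrium and covers storage costs in expectation. One user and miners of power at most $\alpha$ cannot gain by any adaptive combination of misreporting, delay, censorship, and fake transactions over many blocks (Theorems 1 and 2).
- *Necessity of the sufficient fee.* In every regular collusion-proof mechanism, one more transaction raises the miners' expected rewards by exactly its storage cost (Proposition 2). Regularity means time invariance, dependence on recorded bids only, and integrability.
- *Tight boundaries.* With atomless impatience and positive traffic, no regular mechanism resists these coalitions if $\alpha=1$, or if $\alpha>0$ and $\gamma_{\min}=0$. At bounded mean cost, the variance of a user's cost must grow at least like $1/(1-\alpha)$ (Theorem 3). Under the efficient execution order, one user cannot be replaced by two (Proposition 3).

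These results do not contradict [2]. Our users commit to a transaction before seeing the queue, charges are deferred and may be negative, and the budget balances only in expectation. Theorem 3 shows that these freedoms alone are not enough. The possibility also needs impatient users and a miner outside the coalition.

Section II reviews the literature and Section III gives the model. Sections IV–VI analyze its three stages in reverse order. Section VII evaluates the payment risk, and Section VIII concludes. The longer proofs are in the appendices.

## II. Literature Review

### A. Fees in Blockchain Queues

Huberman et al. [3] and Easley et al. [4] explained fees as payments for priority. We use the queue of [3], with the storage externality of [1]. Charging a customer for the delay he causes is classical [5], [6], and our waiting tax is this charge. That literature assumes a trusted operator who observes every arrival.

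### B. Fee Mechanism Design With Strategic Miners

Roughgarden [7] formalized incentive compatibility for users, miners, and coalitions, and analyzed burning fees and paying them forward. The impossibility of [2] was followed by impossibilities for another notion of collusion [8], [9]. Known routes around it give up efficiency. The burning second-price auction [2] modifies utilities and leaves capacity unused. The finite-block mechanism of Shi et al. [10] uses multi-party computation and rations by lottery. Zhang et al. [11] replace side-contract-proofness by a requirement that rational deviations do no harm. These works treat a single block, and Ferreira et al. [12] asked for rules that withstand forward-looking miners.

The closest analysis of censorship is by Fox et al. [13], who study inclusion tips in an auction held over several blocks. Three older ideas also enter our arguments: zero-mean side bets [14], the power of a small delay cost to prevent undercutting [15], and the restrictions imposed by bribery between two agents [16]. To our knowledge, the audit below and the resulting characterization are new.

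## III. System Model

### A. Blockchain Operation

*1) Miners.* Rounds $t\in\mathbb Z$ have independent exponential lengths of mean one, and round $t$ ends with block $t$. Miner $m$ wins each block with probability $\alpha_m>0$, independently of everything else. There are no forks. Storing a transaction costs $C>0$ in total, of which miner $m$ bears $\alpha_mC$. For $M$ identical miners, $C=M\bar sC_s$ in the notation of [1].

*2) Users.* Potential users arrive as a Poisson process, each with one request. Their private types $(R,\gamma)$ have a finite intensity measure $\nu$, with $R$ bounded and $\gamma\in[\gamma_{\min},\gamma_{\max}]$. A user decides whether to generate a transaction without seeing the system. As in [1], a generated transaction costs waiting time until it is served. If it is generated in round $r$ and executed in block $t$, the user's payoff is
$$R-\gamma(t-r)-\text{payment}.$$
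The unavoidable wait within round $r$ is absorbed into $R$. All agents are risk neutral and do not discount money.

*3) Blocks.* A transaction carries a bid in $[\gamma_{\min},\gamma_{\max}]$. A block's miner may *register* any number of transactions, which then join an on-chain queue. The protocol *executes* at most $k$ queued transactions in that block. Separating the two steps departs from [1], but each transaction is still stored only once.

An honest user immediately broadcasts his transaction with bid $\gamma$. An honest miner registers every outstanding broadcast transaction.

A *generation profile* $\xi(R,\gamma)\in[0,1]$ gives each type's probability of generating. Write
$$\lambda=\int\xi\,d\nu,\qquad \lambda(y)=\int_{\gamma>y}\xi\,d\nu .$$
The batches arriving in different rounds are i.i.d., and their sizes are geometric:
$$\Pr(a_t=n)=\pi_n=(1-q)q^n,\qquad q=\lambda/(1+\lambda).$$

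*4) Mechanisms.* A mechanism specifies executions, payments, and block rewards. Payments and rewards may depend on later blocks, and we assume that deferred charges can be collected. Any difference between them is burned or minted and counts as a transfer.

We call a mechanism *regular* if two conditions hold.

- Apart from tie-breaking, its rules are time-invariant functions of the sets of bids in the blocks.
- Suppose that one transaction is added at a fixed time to the honest steady state. Its wait, its absolute payment, and the sum of the absolute changes in all block rewards then have finite means, bounded over its bid.

### B. AFWT Mechanism

Each block executes the $k$ highest bids in the queue, or all of them if there are fewer. A block is *idle* if it executes nothing, and $e_t$ indicates that block $t$ is idle. A transaction pays three charges.

*1) Storage fee.* A transaction registered in block $t$ pays $C+\psi_t-\bar\psi$. Here $\bar\psi$ is the honest steady-state mean of the surcharge
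$$\psi_{t+1}=\max\{0,\ \psi_t+\varepsilon-\gamma_{\min}e_t\}.\tag{1}$$
For this transaction, the miner of block $t$ receives $\varepsilon$ and the miner of block $t+1$ receives $C-\varepsilon$. Miners receive nothing else.

*2) Waiting tax.* For a transaction executed in block $t$ and a level $y\in[0,\gamma_{\max}]$, let
$$\sigma(y)=\min\{s\ge t:\ w_s\le y\}.$$
The tax is
$$\int_0^{\gamma_{\max}}(\sigma(y)-t)\,dy=\sum_{s\ge t}\min\{w_t,\dots,w_s\}.\tag{2}$$

*3) Audit.* With weights $\omega_d=1-(d-1)/H$, the transaction also pays
$$L\int_0^{\gamma_{\max}}X_{\sigma(y)}\,dy,\qquad X_s=\sum_{d=1}^{H}\omega_d\,(m_{s+d}-\lambda).\tag{3}$$
The constants $\varepsilon$, $L$, and $H$ are fixed in Section IV.

Each part closes a loophole left by another. A friendly miner can end the tax early by hiding rival transactions. A large registration reward would deter him, but users would then save their transactions for friendly miners. We therefore keep the reward small, and the surcharge cancels the remaining gain from waiting for a friend.

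The audit recovers the evaded tax when the hidden transactions reappear. Its weights decline slowly, so hiding a transaction for one more block saves less than the reward that the miner risks losing.

### C. Three-Stage Game

In Stage I, the designer knows $\nu$ and chooses the mechanism. In Stage II, users decide whether to generate. In Stage III, users bid and miners register, possibly under a side contract.

## IV. Stage III: Bidding and Registration Equilibrium

### A. Model of Coalition Deviations

A *coalition* consists of one user and a set $J$ of miners, possibly empty, with total power $\alpha_J$. Let $I_t$ indicate that a miner in $J$ wins block $t$. Play is honest before round $r$. In round $r$, the user either has a newly generated request or has none.

The coalition observes the *state*, which consists of all outside batches and all winners up to and including the current round. In each round from $r$ on, it has two powers:

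- It may add transactions of its own, with any bids, to the current block.
- If $I_t=1$, it may leave out any outside transactions that are not yet registered.

Several of its transactions may carry the request. The first of these to be executed is the *real* transaction, with ties resolved in a fixed order. All its other transactions are *fakes*.

**Definition 1 (Profitable Deviation).** A deviation is an adaptive, possibly randomized strategy that submits the request if there is one, creates a bounded number of transactions, and returns to honest play after a bounded number of rounds. It is *profitable* if, given the state, it raises the coalition's expected joint payoff, counting all blocks.

The bounds are arbitrary. Unbounded strategies are thus covered if they are evaluated by the limit superior of the gains of their truncations. The case $J=\emptyset$ gives truthfulness for users, and the case without a request gives incentive compatibility for miners.

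### B. Equilibrium Analysis

Assume that $\gamma_{\min}>0$, $\lambda<k$, and $\alpha<1$. Let $G$ be the gap between successive idle blocks under honest play, and put $\kappa=\mathbb EG^2/\mathbb EG$. Set
$$\varepsilon=\frac{\min\{\gamma_{\min},C\}}{2\kappa},\qquad L=\frac{k}{k-\lambda},\qquad Z=\frac{\alpha\lambda}{1-\alpha},$$
$$n_1=1+k\left\lceil\frac{\gamma_{\max}LZ}{\gamma_{\min}}\right\rceil,\qquad K=2n_1+4Z+1.$$
Let $H$ be the smallest even integer with
$$H\ge\frac{K\gamma_{\max}L}{(1-\alpha)\varepsilon}.\tag{4}$$

**Lemma 1 (Surcharge).** The constant $\kappa$ is finite, and $\varepsilon+\bar\psi\le C$.

Fix a coalition with $\alpha_J\le\alpha$, a state, and a deviation. Expectations in this section are conditional on that state.

Let $z_s$ be the number of outside transactions that have arrived but remain unregistered after block $s$. Then $B=\mathbb E\sum_sz_s$ measures the amount of censorship.

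Let the real transaction $i$ be registered in block $r'$ and executed in block $t$. Let $D$ be the number of idle blocks among $r,\dots,r'-1$, and put
$$W=L\int_0^{\gamma_{\max}}\mathbb E\,z_{\sigma_i(y)}\,dy.$$
If there is no request, set $D=W=0$.

We divide the coalition's payoff into three parts and compare each with honest play.

**Lemma 2 (Waiting Cost and Tax).** The expected sum of the user's waiting cost and the real transaction's tax falls by at most $W-\gamma_{\min}\mathbb ED$.

**Lemma 3 (Audits).** The expected sum of all the coalition's audits and its fakes' taxes rises by at least $W-(1-\alpha)\varepsilon B$.

**Lemma 4 (Fees and Rewards).** The coalition's expected rewards, net of storage costs and storage fees, rise by at most $\gamma_{\min}\mathbb ED-(1-\alpha)\varepsilon B$.

Lemma 3 is the delicate step. By creating many fakes, a coalition can hold many audits, and one act of censorship lowers them all. We show that fakes cannot be packed closely without paying for one another, through either the tax or the audit.

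**Theorem 1 (Equilibrium in Stage III).** Let $\gamma_{\min}>0$, $\lambda<k$, and $\alpha<1$. Under AFWT, no coalition of one user and miners with total power at most $\alpha$ has a profitable deviation in any state.

*Proof.* By Lemmas 2–4, the gain is at most
$$[W-\gamma_{\min}\mathbb ED]-[W-(1-\alpha)\varepsilon B]+[\gamma_{\min}\mathbb ED-(1-\alpha)\varepsilon B]=0.\qquad\blacksquare$$

Theorem 1 has a version that needs only an upper bound on $\lambda$ that is below $k$. Compute the constants from that bound, and drop the terms $-\bar\psi$ and $-\lambda$ from the charges. This adds the same nonnegative expected amount to every transaction, so the proof still applies. Every realized payment is then at least $C$, but generation need not be optimal.

## V. Stage II: Transaction Generation Equilibrium

### A. Model of Transaction Generation

Miners might also pay a user to generate a transaction, or to refrain from doing so.

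**Definition 2 (Collusion-Proofness).** Given a generation profile, a mechanism is *$\alpha$-collusion-proof* if the following hold for every $J$ with $\alpha_J\le\alpha$.

1. In almost every state, no coalition of $J$ and one user has a profitable deviation.
2. For every $R\in\mathbb R$ and $\gamma\in[\gamma_{\min},\gamma_{\max}]$, a generation decision that is optimal for the user is optimal for the coalition.

### B. Equilibrium Analysis

Let $Q(l)$ be the steady-state mean backlog after a block when arrivals have rate $l$ and each block serves up to $k$. Set $Q(l)=\infty$ for $l\ge k$.

**Lemma 5 (Marginal Backlog).** The function $Q$ is lower semicontinuous, and it is continuously differentiable on $[0,k)$. Let $l<k$, and add one transaction at a fixed time, which falls in round $r$. If $\sigma^*\ge r$ is the first block that then leaves no backlog, we have $Q'(l)=\mathbb E(\sigma^*-r)$.

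**Proposition 1 (Payoff From Generation).** Under AFWT and honest play, generating gives a user the expected payoff
$$R-C-\int_0^\gamma Q'(\lambda(y))\,dy,\tag{5}$$
and leaves every miner's expected payoff unchanged.

*Proof.* The surcharge $\psi_r$ depends only on earlier rounds, so the storage fee has mean $C$. The audit has mean zero.

For $y\ge\gamma$ we have $\sigma(y)=t$. For $y<\gamma$, the time $\sigma(y)$ is the first block $\sigma^*(y)\ge r$ that leaves no bid above $y$ in the queue. The waiting cost and the tax therefore sum to
$$\int_0^\gamma(\sigma^*(y)-r)\,dy.\tag{6}$$
The bids above $y$ form a queue with arrival rate $\lambda(y)$, so Lemma 5 gives (5).

Miner $m$ gains $\alpha_m\varepsilon+\alpha_m(C-\varepsilon)-\alpha_mC=0$. ∎

The miners' indifference is forced.

**Proposition 2 (Necessity of the Sufficient Fee).** Suppose that a regular mechanism is $\alpha$-collusion-proof and some miner has power at most $\alpha$. Then one more honest transaction raises the expected total of block rewards by exactly $C$.

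*Proof.* Let $\Delta$ be the increase for a user with impatience $\gamma$. Generating is worth $\alpha_m(\Delta-C)$ more to a coalition with that miner $m$ than to the user alone. If $\Delta\ne C$, some value of $R$ gives the two payoffs opposite signs. ∎

This is the analogue of the zero-revenue theorem of [2]. Once storage is costly, the quantity that must vanish is revenue net of storage. Thus the sufficient fee condition of [1] is forced, with equality, on the miners' marginal revenue.

## VI. Stage I: Optimal Mechanism of the Protocol Designer

### A. Optimal AFWT Mechanism

Social welfare is the long-run average of on-chain utility minus waiting and storage costs. The *unconstrained social optimum* is its supremum over all generation profiles and execution policies, for a planner who observes types and faces no incentive constraints.

**Theorem 2 (Optimal Collusion-Proof Mechanism).** Let $\gamma_{\min}>0$ and $\alpha<1$. There is a generation profile $\xi^*$, with rate $\lambda<k$, such that AFWT tuned to this rate has the following properties.

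1. The profile $\xi^*$ with honest play is an equilibrium, and it attains the unconstrained social optimum.
2. The mechanism is regular and $\alpha$-collusion-proof.
3. Every miner's expected reward equals his storage cost, and every generating user's expected payment is at least $C$.

Taking $\alpha=1-\min_m\alpha_m$ covers every coalition that leaves out at least one miner. The protocol need not know which miner that is.

### B. Limits of Collusion-Proofness

In this subsection, fix a generation profile with rate $\lambda>0$ under which the distribution $\Gamma$ of impatience is atomless. Let $\zeta>0$ be the expected minimum of two independent draws from $\Gamma$. A user's *cost* is his waiting cost plus his payment.

**Theorem 3 (Impossibility and Unavoidable Risk).** Let $J$ have total power $\alpha>0$. Suppose that under a regular mechanism, in almost every state, neither a user alone nor a user with $J$ has a profitable deviation. Then $\alpha<1$ and $\gamma_{\min}>0$.

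Moreover, if a typical user's cost has mean at most $\bar\mu$, its variance is at least
$$\beta_1\left\lfloor\frac{\beta_2\,\alpha}{(1-\alpha)\gamma_{\min}}\right\rfloor,$$
where $\beta_1,\beta_2>0$ depend only on $k,\lambda,\gamma_{\max},\zeta$, and $\bar\mu$.

Theorem 3 assumes neither efficiency nor a balanced budget. Together with Theorem 2, it shows that the same two conditions decide whether any traffic can be carried and whether the social optimum can be reached.

The proof also explains the shape of the audit. The miners' average loss from postponing a transaction by one block is at most $(1-\alpha)\gamma_{\min}/\alpha$. A user's exposure to later arrivals can therefore decline only at a rate of that order.

**Proposition 3 (Two Users).** Let $\lambda<k$. No regular mechanism that executes the $k$ highest queued bids deters both misreports by single users and joint misreports by two users arriving in the same round.

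## VII. Performance Evaluations

AFWT loses no welfare, so its price is payment risk. Under honest play, each $X_{\sigma(y)}$ has mean zero and variance $\lambda(1+\lambda)\sum_d\omega_d^2$. By Minkowski's inequality, the audit's standard deviation is at most
$$L\gamma_{\max}\sqrt{\lambda(1+\lambda)\frac{(H+1)(2H+1)}{6H}}.\tag{7}$$
For fixed demand, (4) gives $H=O((1-\alpha)^{-2})$. As $\alpha\to1$, the least variance achievable at AFWT's mean cost thus lies between the orders $(1-\alpha)^{-1}$ and $(1-\alpha)^{-2}$, when impatience is atomless.

For a numerical illustration, we use the calibration of [1]: $k=1$, $C=7.5\times10^{-4}$, and a waiting cost of $5\times10^{-5}/15$ per round. Taking the latter as $\gamma_{\min}$ gives $C=225\gamma_{\min}$. We choose $\gamma_{\max}=2\gamma_{\min}$ and $\lambda=\alpha=1/2$.

Here $G$ has mean 2 and variance 6, so $\kappa=5$, $\varepsilon=\gamma_{\min}/10$, $K=9$, and $H=720$. The bound (7) is below $54\gamma_{\min}$. In this example, resisting half of the mining power takes an audit whose standard deviation is less than a quarter of the storage cost.

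## VIII. Conclusion

In our queueing model, storage costs can be covered at the social optimum even if one user colludes with all miners but one, provided that impatience is bounded away from zero. For regular mechanisms and atomless impatience, neither the outside miner nor the impatience can be dispensed with.

We have not shown that the honest equilibrium is unique. The construction also relies on uncapped registration, stationary demand, unpredictable winners, and the collection of unbounded deferred charges. Relaxing these assumptions and closing the variance gap remain open.

## Appendix A: Proofs for Stage III

Batch sizes and busy periods have exponential tails, and deviations are bounded. Hence the random variables below are integrable. Let $\mathcal F_s$ be the history through block $s$, including the coalition's choices.

### Proof of Lemma 1

The honest backlog is a reflected random walk with negative drift and geometric upward tails. Its return time to zero therefore has an exponential tail. Each visit to zero is followed by an idle block with probability $1-q$. So the idle blocks form a stationary renewal process with $\mathbb EG^2<\infty$.

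The stationary solution of (1) is
$$\psi_t=\sup_{j\ge0}\sum_{s=t-j}^{t-1}(\varepsilon-\gamma_{\min}e_s)=\varepsilon G_0+\sup_{n\ge0}\sum_{j=1}^n(\varepsilon G_j-\gamma_{\min}).$$
Here $G_0$ counts the consecutive non-idle blocks just before $t$, and $G_1,G_2,\dots$ are the earlier gaps. We have $\mathbb EG_0\le\kappa/2$.

Kingman's bound [17] states that a random walk with step mean $-d<0$ and step variance $v$ has expected supremum at most $v/(2d)$. Since $\kappa\ge\mathbb EG$, we have $d=\gamma_{\min}-\varepsilon\mathbb EG\ge\varepsilon\mathbb EG$. The last supremum thus has mean at most $\varepsilon\kappa/2$. Hence $\varepsilon+\bar\psi\le\varepsilon(1+\kappa)\le2\varepsilon\kappa\le C$. ∎

### Proof of Lemma 2

Assume that there is a request, and fix $y<\gamma$. Let $n_0$ count the bids above $y$ in the queue after block $r-1$. Let $a_u(y)$ count the outside arrivals above $y$ in round $u$, and define
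$$S_s=n_0+1+\sum_{u=r}^s(a_u(y)-k).$$
Under honest play, the clearing time is $\sigma^*(y)=\min\{s\ge r:S_s\le0\}$.

Under the deviation, consider the stopping time $\sigma=\sigma_i(y)$. By then the real transaction has been executed. So has every outside transaction above $y$ that has arrived, except for at most $z_\sigma$ hidden ones. Blocks $r,\dots,\sigma$ execute at most $k(\sigma-r+1-D)$ transactions. Therefore
$$S_\sigma\le z_\sigma-kD.$$

Let $\sigma'$ be the first $s\ge\sigma$ with $S_s\le S_\sigma-z_\sigma$. The walk has drift at most $-(k-\lambda)$ and falls by at most $k$ per step. By Wald's identity, falling by at least one takes at most $L$ steps on average. Thus $\mathbb E[\sigma'-\sigma\mid\mathcal F_\sigma]\le Lz_\sigma$.

We have $\sigma'-D\ge r'-D\ge r$ and $S_{\sigma'-D}\le S_{\sigma'}+kD\le0$. Hence $\sigma^*(y)\le\sigma'-D$, which gives
$$\mathbb E\sigma_i(y)\ge\mathbb E\sigma^*(y)+\mathbb ED-L\,\mathbb Ez_{\sigma_i(y)}.$$

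By (2), the waiting cost and the real tax sum to at least $\int_0^\gamma(\sigma_i(y)-r)\,dy$. Under honest play they sum to (6). Integrating the last inequality over $[0,\gamma)$ and using $\gamma\ge\gamma_{\min}$ proves the lemma. ∎

### Proof of Lemma 3

*Step 1: Decomposition.* Let $f_s$ count the coalition's transactions registered in block $s$. Then $m_s=a_s+z_{s-1}-z_s+f_s$. Summation by parts gives
$$X_s=A_s+z_s-\bar z_s+F_s,\tag{8}$$
where
$$A_s=\sum_{d=1}^H\omega_d(a_{s+d}-\lambda),\qquad\bar z_s=\frac1H\sum_{d=1}^Hz_{s+d},\qquad F_s=\sum_{d=1}^H\omega_df_{s+d}.$$

At any stopping time $\sigma\ge r$ we have $\mathbb E[A_\sigma\mid\mathcal F_\sigma]=0$. In particular, the honest audit has mean zero.

An outside miner registers everything, so $z_{s+1}\le I_{s+1}(z_s+a_{s+1})$. This gives $\mathbb E[z_{s+1}\mid\mathcal F_s]\le\alpha(z_s+\lambda)$. Iterating, we obtain
$$\mathbb E[z_\sigma-\bar z_\sigma\mid\mathcal F_\sigma]\ge-Z.\tag{9}$$

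*Step 2: Classification.* Cut time into *periods*, ending one at each block that leaves the on-chain queue empty. For any transaction $g$, its registration round $r_g$, its execution, and all its times $\sigma_g(y)$ lie in one period. Order the coalition's transactions by registration, using a fixed order within a block.

- A fake is *excess* if at least $n_1$ coalition transactions precede it in its period.
- A fake $g$ is *crowded at level $y$* if at least $2Z$ coalition transactions $h$ have $\sigma_h(y)\in[r_g-H/2,\ r_g-1]$.
- Every other coalition transaction, including the real one, is *ordinary at level $y$*.

The class of $g$ is known at time $\sigma_g(y)$, so (9) can be applied within each class.

*Step 3: Ordinary transactions.* Take $H/2$ consecutive rounds, and consider the ordinary fakes whose time $\sigma(y)$ falls in them. Let $g$ be the last of these in our order.

Since $g$ is not excess, at most $n_1$ of them belong to its period. Any of them, say $h$, from an earlier period satisfies
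$$r_g-H/2\le\sigma_g(y)-H/2\le\sigma_h(y)<r_g.$$
Since $g$ is not crowded, there are fewer than $2Z$ of these.

Counting the real transaction too, any $H$ consecutive rounds thus contain $\sigma(y)$ for at most $K$ ordinary transactions. Consequently,
$$\sum_{g\text{ ordinary}}(z_{\sigma_g(y)}-\bar z_{\sigma_g(y)})\ge z_{\sigma_i(y)}-\frac KH\sum_sz_s.\tag{10}$$
The term $z_{\sigma_i(y)}$ is omitted if there is no request.

*Step 4: Crowded fakes.* We have $\omega_d\ge1/2$ for $d\le H/2$. So the registration of each crowded fake contributes at least $Z$ to $\sum_hF_{\sigma_h(y)}$. This cancels its loss in (9).

Let $N_{\rm ex}$ be the number of excess fakes. Summing (8) over all coalition transactions gives
$$\mathbb E\sum_gX_{\sigma_g(y)}\ge\mathbb Ez_{\sigma_i(y)}-\frac KHB-Z\,\mathbb EN_{\rm ex}.$$
Multiply by $L$, integrate over $y$, and use (4). The expected audits total at least
$$W-(1-\alpha)\varepsilon B-\gamma_{\max}LZ\,\mathbb EN_{\rm ex}.\tag{11}$$

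*Step 5: Excess fakes.* Suppose that a period contains $n>n_1$ coalition transactions. At most $n-n_1$ of them are excess, and at least $n-1$ are fakes.

Number these fakes $j=0,1,\dots$ in reverse order of execution. Fake $j$ is executed at least $\lfloor j/k\rfloor$ rounds before the period ends. For $y<\gamma_{\min}$, its time $\sigma(y)$ is the end of the period. Its tax is therefore at least $\gamma_{\min}\lfloor j/k\rfloor$.

Each of the $n-n_1$ fakes with $n_1-1\le j\le n-2$ thus pays a tax of at least $\gamma_{\max}LZ$. These taxes cancel the last term of (11). ∎

### Proof of Lemma 4

Whenever a transaction is registered, it brings $J$ an expected reward $\alpha_J(C-\varepsilon)$ from the next block and a storage cost $\alpha_JC$. These two terms therefore change only through fakes.

*Fakes.* Each fake yields an expected gain of at most
$$\varepsilon+\alpha_J(C-\varepsilon)-\alpha_JC-(C-\bar\psi)\le\varepsilon+\bar\psi-C\le0.$$

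*Outside transactions.* We have $z_{r-1}=0$ and $I_sz_s=z_s$. So the registration rewards of $J$ change by
$$\varepsilon\sum_{s\ge r}I_s(z_{s-1}-z_s)=-\varepsilon\sum_{s\ge r}(1-I_{s+1})z_s.$$
Since $I_{s+1}$ is independent of $\mathcal F_s$, the mean is at most $-(1-\alpha)\varepsilon B$.

*The real transaction.* Its registration reward rises by at most $\varepsilon(r'-r)$. By (1), its fee rises by
$$\psi_{r'}-\psi_r\ge\varepsilon(r'-r)-\gamma_{\min}D.$$
The net gain is at most $\gamma_{\min}D$. ∎

## Appendix B: Proofs for the Social Optimum

### Proof of Lemma 5

Unrolling the backlog recursion, as in [18], gives
$$Q(l)=\mathbb E\max_{j\ge0}\sum_{s=1-j}^0(a_s-k).$$
Let $Q_n$ be the same expectation with $j\le n$, and let $j_n$ be the largest maximizer. Each $Q_n$ is continuous and $Q_n\uparrow Q$, so $Q$ is lower semicontinuous.

Given the round lengths $\tau_s$, the counts $a_s$ are independent Poisson variables with means $l\tau_s$. An extra arrival raises the maximum by one exactly when it falls in the last $j_n$ rounds. Differentiating the Poisson probabilities gives
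$$Q_n'(l)=\mathbb E\sum_{s=1-j_n}^0\tau_s.$$
For $l<k$, the sequence $j_n$ increases to the largest overall maximizer $j_\infty$. This has an exponential tail by Chernoff's bound. By monotone convergence, $Q$ is the integral of $\varphi(l)=\mathbb E\sum_{s=1-j_\infty}^0\tau_s$.

Couple the rates by thinning, so that $j_\infty$ is nondecreasing in $l$. Fix $l<l'<k$. Almost surely, the arrivals in the last $j_\infty(l')$ rounds agree for all rates close enough to $l$. Dominated convergence shows that $\varphi$ is continuous, so $Q'=\varphi$.

An extra arrival in round $r$ raises the backlog after block $s$ exactly when $r\le s<\sigma^*$. By stationarity, $\varphi(l)=\mathbb E[\tau_r(\sigma^*-r)]$ for a fixed index $r$. This is the claimed expectation, because the round containing a fixed time is length-biased. ∎

### Proof of Theorem 2

Consider the waiting transactions with impatience above $y$. Under any policy, their number is at least the backlog of a queue that serves only them. Executing the most impatient first attains this bound for all $y$ at once. The optimum is therefore the supremum of
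$$sw(\xi)=\int(R-C)\xi\,d\nu-\int_0^{\gamma_{\max}}Q(\lambda(y))\,dy.$$

The profiles form a weakly compact subset of $L^2(\nu)$. Along a weakly convergent sequence, each $\lambda(y)$ converges. Lemma 5 and Fatou's lemma then show that a maximizer $\xi^*$ exists. Its rate is below $k$, because $sw(\xi^*)\ge sw(0)=0$ and the waiting cost is at least $\gamma_{\min}Q(\lambda)$.

Differentiating $sw$ from $\xi^*$ toward any profile $\xi$ gives
$$\int\Big[R-C-\int_0^\gamma Q'(\lambda(y))\,dy\Big](\xi-\xi^*)\,d\nu\le0.$$
After a change on a null set, $\xi^*$ thus equals 1 where (5) is positive and 0 where (5) is negative. By Proposition 1, these decisions are optimal for users and for coalitions. Together with Theorem 1, this proves part 1 and collusion-proofness. Regularity follows from Lemma 1 and the exponential tails.

Part 3 follows from the proof of Proposition 1, since the tax is nonnegative. ∎

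## Appendix C: Proofs of the Limits

We use an envelope argument in the manner of [2], [16].

**Lemma 6.** Let $T,P,V$ be real functions on an interval. Suppose that for every $\gamma$ in it, both $\gamma T(b)+P(b)$ and $\gamma T(b)+P(b)-V(b)$ are minimized at $b=\gamma$. Then $V$ is constant.

*Proof.* The first condition makes $T$ monotone. The second condition at $\gamma$ and the first at $b$ give
$$V(b)-V(\gamma)\le\gamma(T(b)-T(\gamma))+P(b)-P(\gamma)\le(\gamma-b)(T(b)-T(\gamma)).$$
By symmetry, $|V(b)-V(\gamma)|\le|\gamma-b|\,|T(b)-T(\gamma)|$. Now sum over a partition and let its mesh tend to zero. ∎

### Proof of Theorem 3

Let $x_t$ be the stationary honest state, and add a transaction with bid $b$ to block $t$. Conditional on $x_t$, let $T(b,x_t)$ and $P(b,x_t)$ be its expected wait and payment. Let $V(b,x_t)$ be the expected change in the total rewards of $J$.

By Lemma 6, $V$ does not depend on $b$, so we write $V(x_t)$. Also $P\ge0$, since otherwise a user without a request would profit from a fake.

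*Step 1: Postponement is cheap for miners.* Moving the added transaction to block $t+1$ costs $J$ the amount
$$\ell(x_t)=V(x_t)-\mathbb E[V(x_{t+1})\mid x_t].$$
By stationarity, $\mathbb E\ell=0$.

A geometric batch with one extra draw from $\Gamma$ has the law of a batch conditioned to be nonempty. When $I_t=1$, the miners could postpone this extra transaction. Hence $\ell\ge0$ almost surely on $\{I_t=1\}$.

When $I_t=0$, a user of type $\gamma_{\min}$ in coalition with $J$ could withhold his transaction for one round. Let $u(x_t)$ be his honest expected cost. Since withholding is unprofitable,
$$-\ell(x_t)\le\gamma_{\min}+\mathbb E[u(x_{t+1})\mid x_t]-u(x_t).$$
The function $u$ depends only on the batches, which are stationary and independent of $I_t$. Therefore $\mathbb E[-\ell;\,I_t=0]\le(1-\alpha)\gamma_{\min}$. Since $\mathbb E\ell=0$, it follows that
$$\mathbb E[\ell\mid I_t=1]\le\eta:=\frac{(1-\alpha)\gamma_{\min}}{\alpha}.\tag{12}$$

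*Step 2: Exposure to arrivals declines slowly.* Condition on $a_0=n+1$, and tag a uniformly chosen user of that batch. Let $Y$ be his honest cost, and put $\mu_n=\mathbb EY$. Let $c_s$ be his expected cost when an extra draw from $\Gamma$ is added to block $s$. Then
$$c_0=\mu_{n+1},\qquad c_s=\mathbb E[Y\mid a_s\ge1]\quad(s\ge1).$$

Consider the following deviation by this user and $J$. If $J$ wins block $s$ and the outside batch is nonempty, it postpones a uniformly chosen member by one block. For $s=0$, we start from $n+1$ outside transactions.

Conditional on the postponement, the user's expected cost moves from $c_s$ to $c_{s+1}$. The state that includes the user's transaction but omits the postponed one has the stationary law conditioned on $a_0=n+1$ and $I_s=1$. The deviation is unprofitable, and $\ell\ge0$ on $\{I_s=1\}$. So (12) gives
$$c_s-c_{s+1}\le\mathbb E[\ell(x_s)\mid I_s=1,\ a_0=n+1]\le\eta/\pi_{n+1}.$$
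Summing over $s$, we obtain
$$c_s\ge\mu_{n+1}-s\eta/\pi_{n+1}.\tag{13}$$

*Step 3: Large batches are costly.* Suppose that a transaction in the batch waits $T$ rounds. Then at most $k(T+1)$ members of the batch are executed no later than it. Charging each pair to its later member gives
$$k\sum_j\gamma_j(T_j+1)\ge\sum_{j<j'}\min\{\gamma_j,\gamma_{j'}\}.$$
Take expectations and use $P\ge0$. This yields
$$\mu_n\ge\frac{n\zeta}{2k}-\gamma_{\max}.\tag{14}$$

*Step 4: The case $\eta=0$.* Approximating $Y$ in $L^1$ by functions of finitely many batches and the tag shows that $c_s\to\mu_n$. If $\eta=0$, then (13) gives $\mu_{n+1}\le\mu_n$ for every $n$. This contradicts (14). Hence $\alpha<1$ and $\gamma_{\min}>0$.

*Step 5: Variance.* A typical user shares his batch with $n$ others with probability $p_n=(n+1)\pi_{n+1}/\lambda$. Every $\mu_n$ is nonnegative, so $\mu_0\le\bar\mu/p_0=(1+\lambda)^2\bar\mu$. Put
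$$\delta=\frac{\zeta}{4k},\qquad n^*=\left\lceil\frac{\gamma_{\max}+(1+\lambda)^2\bar\mu}{\delta}\right\rceil,\qquad\pi=\pi_{n^*}.$$

By (14), $\mu_{n^*}-\mu_0\ge n^*\delta$. So some $n<n^*$ has $\mu_{n+1}-\mu_n\ge\delta$. For this $n$, (13) gives $c_s-\mu_n\ge\delta/2$ whenever $1\le s\le\delta\pi/(2\eta)$.

The variables
$$\frac{\mathbf 1\{a_s\ge1\}-q}{\sqrt{q(1-q)}},\qquad s\ge1,$$
are centered and orthonormal. Their inner products with $Y$ are $\sqrt\lambda\,(c_s-\mu_n)$. Bessel's inequality gives
$$\operatorname{Var}Y\ge\frac{\lambda\delta^2}{4}\left\lfloor\frac{\delta\pi}{2\eta}\right\rfloor.$$
A typical user's cost has variance at least $p_n\operatorname{Var}Y$, and $p_n\ge\pi/\lambda$. The theorem follows with $\beta_1=\pi\delta^2/4$ and $\beta_2=\delta\pi/2$. ∎

### Proof of Proposition 3

Suppose that both kinds of misreport are deterred, and fix a state $x$ outside a null set. Let $u(\gamma,b)$ be the expected cost of a truthful user of type $\gamma$ when a second user in the same round bids $b$.

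For $\Gamma$-almost every $\gamma$, Lemma 6 applies to the second user with $V(b)=-u(\gamma,b)$. So $u(\gamma,b)$ does not depend on $b$.

For $\Gamma$-almost every $b$, truthfulness makes $u(\cdot,b)$ concave. Its derivative equals the first user's expected wait outside a countable set. Two such functions that agree $\Gamma$-almost everywhere have equal derivatives $\Gamma$-almost everywhere, because $\Gamma$ is atomless. Thus the first user's expected wait almost surely does not depend on $b$.

With positive probability, the queue is empty and the outside batch consists of $k-1$ bids from the top quarter of $\Gamma$. Take $\gamma$ in the second quarter. The wait is zero if $b$ is in the bottom quarter, and at least one if $b$ is in the third. This is a contradiction. ∎

## References

[1] Y. Liu, Z. Fang, M. H. Cheung, W. Cai, and J. Huang, "An incentive mechanism for sustainable blockchain storage," arXiv:2103.05866, 2021.

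[2] H. Chung and E. Shi, "Foundations of transaction fee mechanism design," in *SODA*, 2023.

[3] G. Huberman, J. D. Leshno, and C. Moallemi, "Monopoly without a monopolist: An economic analysis of the Bitcoin payment system," *Review of Economic Studies*, vol. 88, 2021.

[4] D. Easley, M. O'Hara, and S. Basu, "From mining to markets: The evolution of bitcoin transaction fees," *Journal of Financial Economics*, vol. 134, 2019.

[5] R. J. Dolan, "Incentive mechanisms for priority queuing problems," *Bell Journal of Economics*, vol. 9, 1978.

[6] H. Mendelson and S. Whang, "Optimal incentive-compatible priority pricing for the M/M/1 queue," *Operations Research*, vol. 38, 1990.

[7] T. Roughgarden, "Transaction fee mechanism design for the Ethereum blockchain: An economic analysis of EIP-1559," arXiv:2012.00854, 2020.

[8] H. Chung, T. Roughgarden, and E. Shi, "Collusion-resilience in transaction fee mechanism design," arXiv:2402.09321, 2024.

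[9] Y. Gafni and A. Yaish, "Barriers to collusion-resistant transaction fee mechanisms," arXiv:2402.08564, 2024.

[10] E. Shi, H. Chung, and K. Wu, "What can cryptography do for decentralized mechanism design?" in *ITCS*, 2023.

[11] F. Zhang, E. Park, and K. Wu, "Beyond incentive compatibility: Rational harm-proof transaction fee mechanisms," arXiv:2609.32005, 2026.

[12] M. V. X. Ferreira, D. J. Moroz, D. C. Parkes, and M. Stern, "Dynamic posted-price mechanisms for the blockchain transaction fee market," arXiv:2103.14144, 2021.

[13] E. Fox, M. M. Pai, and M. Resnick, "Censorship resistance in on-chain auctions," arXiv:2301.13321, 2023.

[14] J. Crémer and R. P. McLean, "Full extraction of the surplus in Bayesian and dominant strategy auctions," *Econometrica*, vol. 56, 1988.

[15] P. A. Diamond, "A model of price adjustment," *Journal of Economic Theory*, vol. 3, 1971.

[16] J. Schummer, "Manipulation through bribes," *Journal of Economic Theory*, vol. 91, 2000.

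[17] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, vol. 49, 1962.

[18] R. M. Loynes, "The stability of a queue with non-independent inter-arrival and service times," *Proceedings of the Cambridge Philosophical Society*, vol. 58, 1962.
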